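\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=27mm]{geometry}

\DeclareMathOperator{\tv}{TV}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{\bf Optimal Control of Integrators of Any Order\\ with Minimum Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\sf
We minimize the energy together with the total variation of the control, between specified boundary states, for every controllable single-input time-invariant linear system of order $n$ with real eigenvalues. For each positive weight on the total variation, the unique optimal control is Lipschitz and consists of constant arcs and at most $n$ singular arcs. As the weight grows, it converges to the unique control of minimum total variation, a step function with at most $n-1$ switchings. For the $n$th-order integrator we find this limit in closed form for rest-to-rest motions, and we study, for arbitrary boundary states, the ratio of the minimum total variation to the total variation of the minimum-energy control. Kaya showed that this ratio always equals $2/3$ when $n=2$. We prove that its values fill an interval $[\rho_n^-,\rho_n^+]$, where $1/\rho_n^-=(4/\pi^2)\log n+O(1)$ and $1-\rho_n^+$ is of exact order $\sqrt n\,e^{-4Gn/\pi}$, with $G$ Catalan's constant. The interval is computed exactly for the triple integrator.
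\end{abstract}

\noindent{\bf Key words:} Optimal control, Total variation, Minimum-energy control, Integrator chain, Polynomial inequalities.

\section{Introduction}

The $n$th-order integrator $y^{(n)}=u$ is a basic model in motion planning. Its input is an acceleration when $n=2$, a jerk when $n=3$ and a snap when $n=4$. The control of least energy between two given states is a polynomial. Such a control may move the actuator back and forth more than is necessary, and this movement is measured by its total variation $\tv(u)$. One would like to know how much of it can be saved, and by which controls.

Kaya~\cite{Kaya} answered these questions for the double integrator. Among absolutely continuous controls, the minimizer of the energy plus $\alpha\tv(u)$ has one affine arc between two constant arcs, with junction times given by a cubic equation. As $\alpha\to\infty$ it tends to a step function that switches at mid-time. The total variation of this limit is $2/3$ of that of the minimum-energy control, whatever the boundary states. The extension to other linear systems is proposed in~\cite{Kaya} as future work.

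Costs on control variation had been treated by discretization in~\cite{TeoJen,LoxLinTeo}. Optimality conditions for controls of bounded variation are known for partial differential equations~\cite{CasKun,EngKun}. The conditions we use are also those of the taut string in one-dimensional denoising~\cite{Grasmair,CFFI}, where it is known that continuous data produce no jumps. That total variation under finitely many linear constraints has a minimizer with finitely many jumps goes back to moment problem arguments~\cite{Neustadt,FisJer}, and Chebyshev systems are used for uniqueness in~\cite{CasGam}. As far as we know, these works do not give a counterpart of the $2/3$ law for $n>2$.

In the present article we first extend the two theorems of~\cite{Kaya} to all controllable single-input time-invariant systems with real eigenvalues. We allow every control of bounded variation to compete, and obtain sharp bounds on the numbers of arcs and switchings. Our main result, Theorem~\ref{thm:ratio}, then determines what becomes of the number $2/3$ for the $n$th-order integrator. As the boundary states vary, with the minimum-energy control nonconstant, the ratio of the two total variations fills an interval $[\rho_n^-,\rho_n^+]$, and
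\[
\frac1{\rho_n^-}=\frac4{\pi^2}\log n+O(1),\qquad
c\,\sqrt n\,e^{-4Gn/\pi}\le 1-\rho_n^+\le C\sqrt n\,e^{-4Gn/\pi}.
\]
Here $G=0.9159\ldots$ is Catalan's constant and $c,C>0$ are absolute constants. Thus the minimum-energy control is always within a logarithmic factor of the least total variation. Some saving is always possible, but the saving that can be guaranteed is exponentially small.

The first formula amounts to evaluating a weighted Lebesgue constant. Logarithmic growth is familiar for such constants (see~\cite{LutMas}), and our computation follows classical lines. The second formula needs most of the work. The number $e^{4G/\pi}=3.2099\ldots$ is the constant in the Kneser--Borwein inequality for norms of factors of a polynomial; see~\cite{PriRus} for the history. We borrow from that subject the idea, due to Boyd and Pritsker~\cite{Pritsker}, of writing the logarithm of a maximum of distances as a potential, as well as Kneser's idea of factoring a Chebyshev polynomial. The new steps are a three-point inequality with a stability term (Lemma~\ref{lem:three}) and the reduction of the control problem to it.

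Section~\ref{sec:energy} recalls minimum-energy control. Section~\ref{sec:tv} treats the weighted problem, its limit and rest-to-rest motions. Section~\ref{sec:ratio} proves the main result, and Section~\ref{sec:example} works out the triple integrator. Section~\ref{sec:conclusion} lists questions that remain open.

\section{Minimum-Energy Control}
\label{sec:energy}

Consider the system
\begin{equation}\label{system}
\dot x(t)=Ax(t)+Bu(t),\qquad x(0)=x_0,\quad x(1)=x_f,
\end{equation}
with $x(t)\in\R^n$ and $u(t)\in\R$. \emph{Throughout the paper, $A$ and $B$ are constant, the pair $(A,B)$ is controllable, and all eigenvalues of $A$ are real.} By controllability, $r:=\rank A$ is $n-1$ or $n$, and the space
\[
\E:=\{\,t\mapsto\lambda^Te^{A(1-t)}B:\ \lambda\in\R^n\,\}
\]
has dimension $n$. Let $\Pi$ be the orthogonal projection of $L^2(0,1)$ onto $\E$. By variation of constants, a control $u$ is feasible for~\eqref{system} if and only if
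\[
\Pi u=u_0,
\]
where $u_0\in\E$ is determined by $x_f-e^Ax_0$. Hence $u_0$ is the unique feasible control that minimizes the energy $\frac12\|u\|^2=\frac12\int_0^1u^2\,dt$. Every element of $\E$ occurs as $u_0$ for some boundary states.

The space $\E$ consists of the solutions of $\chi(-d/dt)\,p=0$, where $\chi$ is the characteristic polynomial of $A$. If $A$ is singular, then $\dot p$ solves an equation of the same kind of order $n-1$. As the roots of $\chi$ are real, Rolle's theorem gives the following standard facts, with zeros counted with multiplicity.
\begin{itemize}
\item[(Z)] A nonzero $p\in\E$ has at most $n-1$ real zeros. If $p\in\E$ is nonconstant, then $\dot p$ has at most $r-1$ real zeros.
\end{itemize}
Also $\Pi1\ne0$, because $\E$ contains a positive exponential. For the $n$th-order integrator, $r=n-1$ and $\E=\PP_{n-1}$, where $\PP_m$ denotes the real polynomials of degree at most $m$.

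\section{Minimization of Total Variation}
\label{sec:tv}

\subsection{The Problems}

Let $BV$ be the set of $u\in L^2(0,1)$ whose distributional derivative $du$ is a finite measure on $(0,1)$. Put $\tv(u):=|du|(0,1)$ for $u\in BV$, and $\tv(u):=\infty$ otherwise. This functional is convex and weakly lower semicontinuous on $L^2$. For a weight $\alpha>0$ we consider
\[
\mbox{(Ptv)}\qquad\min\ J(u):=\tfrac12\|u\|^2+\alpha\tv(u)\quad\mbox{subject to}\quad\Pi u=u_0,
\]
together with the problem of total variation alone,
\[
\mbox{(P$\infty$)}\qquad V(u_0):=\inf\,\{\tv(u):\ \Pi u=u_0\}.
\]

\subsection{Optimality Conditions}

The two lemmas below are standard convex analysis; compare~\cite{CasKun,CFFI}. Our adjoint variable $\eta$ has the opposite sign to that in~\cite{Kaya}.

\begin{lemma}\label{lem:dual}
Let $f\in L^2$, $\eta(t):=-\int_0^tf$ and $\alpha>0$. Then $\langle f,w\rangle\le\alpha\tv(w)$ for all $w\in BV$ if and only if $\eta(1)=0$ and $|\eta|\le\alpha$. In that case $\langle f,w\rangle=\int\eta\,dw$, and this equals $\alpha\tv(w)$ exactly when the positive and negative parts of $dw$ are carried by $\{\eta=\alpha\}$ and $\{\eta=-\alpha\}$, respectively.
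\end{lemma}
\begin{proof}
For necessity, take $w=\pm1$ and $w=\pm\mathbf 1_{(0,t)}$. The rest follows by integration by parts.
\end{proof}

\begin{lemma}\label{lem:opt}
Problem {\rm(Ptv)} has a unique solution $u_\alpha$. A feasible $u\in BV$ equals $u_\alpha$ if and only if there are $p\in\E$ and a Lipschitz function $\eta$ with
\begin{equation}\label{opt}
\dot\eta=u-p,\qquad\eta(0)=\eta(1)=0,\qquad|\eta|\le\alpha,\qquad\int\eta\,du=\alpha\tv(u).
\end{equation}
\end{lemma}
\begin{proof}
The functional $J$ is strictly convex, coercive and weakly lower semicontinuous, which gives existence and uniqueness. The function $m\mapsto\min\{J(w):\Pi w=m\}$ is finite and convex on $\E$, so it has a subgradient $p\in\E$ at $u_0$. Since $\langle p,w\rangle=\langle p,\Pi w\rangle$, the control $u_\alpha$ minimizes $J-\langle p,\cdot\rangle$ over all of $L^2$. Conversely, a feasible minimizer of $J-\langle p,\cdot\rangle$, for any $p\in\E$, solves (Ptv). Now $u$ minimizes $J-\langle p,\cdot\rangle$ if and only if $p-u$ is a subgradient of $\alpha\tv$ at $u$. By homogeneity, this means that $\langle p-u,w\rangle\le\alpha\tv(w)$ for all $w$, with equality at $w=u$. Lemma~\ref{lem:dual} turns this into~\eqref{opt}.
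\end{proof}

\subsection{Solution}

As in~\cite{Kaya}, an interval of positive length on which $|\eta|=\alpha$ is called a \emph{singular arc}. Given $p\in\E$ and junction times
\[
0=t_0^+<t_1^-<t_1^+<\dots<t_k^-<t_k^+<t_{k+1}^-=1,
\]
consider the control
\begin{equation}\label{form}
u(t)=\begin{cases}
p(t_1^-),&0\le t<t_1^-,\\
p(t),&t_j^-\le t\le t_j^+,\quad j=1,\dots,k,\\
p(t_j^+),&t_j^+<t<t_{j+1}^-,\quad j=1,\dots,k.
\end{cases}
\end{equation}
Given also signs $\eps_1,\dots,\eps_k\in\{-1,1\}$, and $\eps_0=\eps_{k+1}=0$, consider the following $n+2k$ equations for $p$ and the junction times:
\begin{equation}\label{junction}
\begin{gathered}
\Pi u=u_0,\qquad p(t_j^+)=p(t_{j+1}^-)\quad(1\le j<k),\\
\int_{t_j^+}^{t_{j+1}^-}(u-p)\,dt=(\eps_{j+1}-\eps_j)\,\alpha\quad(0\le j\le k),
\end{gathered}
\end{equation}
together with the inequalities
\begin{equation}\label{ineq}
\eps_j\,\dot p\ge0\ \mbox{ on }[t_j^-,t_j^+]\quad(1\le j\le k),\qquad
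\Big|\int_0^t(u-p)\Big|\le\alpha\quad(0\le t\le1).
\end{equation}

\begin{theorem}[Solution of Problem (Ptv)]\label{thm:solution}
For all boundary states and every $\alpha>0$, the solution $u_\alpha$ is either constant or of the form~\eqref{form}, with~\eqref{junction} and~\eqref{ineq} satisfied and
\begin{equation}\label{count}
k+\#\{1\le j<k:\ \eps_j=\eps_{j+1}\}\le\rank A.
\end{equation}
In particular $u_\alpha$ is Lipschitz, and for the $n$th-order integrator it has at most $n-1$ singular arcs. Conversely, any control of the form~\eqref{form} that satisfies~\eqref{junction} and~\eqref{ineq} equals $u_\alpha$.
\end{theorem}
\begin{proof}
Let $u=u_\alpha$, and take $p,\eta$ from Lemma~\ref{lem:opt}. The set $Z:=\{|\eta|=\alpha\}$ is a compact subset of $(0,1)$. By Lemma~\ref{lem:dual}, $u$ is locally constant off $Z$. If $\eta(t)=\alpha$, the same lemma gives $u(t+)\ge u(t-)$. On the other hand, $\eta$ has a maximum at $t$, so its one-sided derivatives give $u(t-)\ge p(t)\ge u(t+)$. The case $\eta(t)=-\alpha$ is symmetric. Hence $u$ is continuous, and $u=p$ on $Z$.

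Suppose that $u$ is nonconstant. Then $Z\ne\emptyset$ and $p$ is nonconstant. If a component of $(0,1)\setminus Z$ has both ends in $Z$, then $p$ takes equal values at these ends, so the component contains a zero of $\dot p$. By (Z) there are finitely many such components. Therefore $Z$ is a finite disjoint union of points and of nondegenerate intervals $[t_j^-,t_j^+]$, $j=1,\dots,k$. Being continuous, $u$ is constant on each interval complementary to the latter, so $k\ge1$. Define $\eps_j$ by $\eta=\eps_j\alpha$ on $[t_j^-,t_j^+]$. Then~\eqref{form}--\eqref{ineq} follow from~\eqref{opt}.

For $1\le j<k$, the function $u-p$ vanishes at $t_j^+$ and $t_{j+1}^-$, and $u$ is constant in between. Hence $\dot p$ has a zero in $(t_j^+,t_{j+1}^-)$. If $\eps_j=\eps_{j+1}$, then $u-p$ also has mean zero on this interval. It then has a third zero, and $\dot p$ has two. Now (Z) gives~\eqref{count}.

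Conversely, \eqref{form}--\eqref{ineq} imply~\eqref{opt} with $\eta(t)=\int_0^t(u-p)$.
\end{proof}

\begin{remark}
The value $k=r$ is attained for every system with $r\ge1$. The derivatives of elements of $\E$ form a space of dimension $r$, so we can choose a nonconstant $u_0$ such that $\dot u_0$ has $r-1$ zeros in $(0,1)$. They are simple by (Z). There are then $r+1$ disjoint short intervals on which the means of $u_0$ alternately rise and fall. As $\frac12\|u_\alpha-u_0\|^2\le\alpha\tv(u_0)$, the same holds for $u_\alpha$ when $\alpha$ is small, and this requires $r$ singular arcs.
\end{remark}

\begin{remark}
For the double integrator with $u_0$ nonconstant, $k=1$ and $\dot p$ is a constant $\lambda$. Equations~\eqref{junction} give $t_1^-=1-t_1^+=:\tau$, $|\lambda|\tau^2=2\alpha$ and $|\lambda|(4\tau^3-6\tau^2+1)=|\dot u_0|$. Eliminating $\lambda$ yields the cubic of~\cite[Theorem~1]{Kaya}.
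\end{remark}

\subsection{Asymptotic Solution (as \boldmath$\alpha\to\infty$)}

\begin{theorem}[Minimum total variation]\label{thm:limit}
For all boundary states, Problem {\rm(P$\infty$)} has a unique solution $u_\infty$. It is a step function with at most $n-1$ switchings, and
\begin{equation}\label{duality}
V(u_0)=\max\Big\{\int_0^1\eta\,\dot u_0\,dt:\ \dot\eta\in\E,\ \ \eta(0)=\eta(1)=0,\ \ |\eta|\le1\Big\}.
\end{equation}
Moreover, $u_\alpha\to u_\infty$ in $L^2$ and $\tv(u_\alpha)\to V(u_0)$ as $\alpha\to\infty$.
\end{theorem}
\begin{proof}
A minimizing sequence is uniformly bounded up to additive constants. These constants are bounded too, because $\Pi u=u_0$ and $\Pi1\ne0$. So a solution exists by weak lower semicontinuity.

If $\eta$ is admissible in~\eqref{duality} and $u\in BV$ is feasible, then
\begin{equation}\label{weak}
\int\eta\,\dot u_0\,dt=-\langle\dot\eta,u_0\rangle=-\langle\dot\eta,u\rangle=\int\eta\,du\le\tv(u).
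\end{equation}
As $V$ is a seminorm on $\E$, there is $p\in\E$ with $\langle p,\cdot\rangle\le V$ on $\E$ and $\langle p,u_0\rangle=V(u_0)$. Then $\langle p,w\rangle\le V(\Pi w)\le\tv(w)$ for all $w$. By Lemma~\ref{lem:dual}, $\eta(t):=-\int_0^tp$ is admissible, and~\eqref{duality} follows.

If $V(u_0)=0$, the solution is a constant, and it is unique because $\Pi1\ne0$. Otherwise $p\ne0$. For every solution $u$, the measure $du$ is carried by $\{|\eta|=1\}$. This set consists of zeros of $p$, so it has at most $n-1$ points. Thus there is a partition of $[0,1]$ into $n$ intervals $I_1,\dots,I_n$ on each of which all solutions are constant. The map $f\mapsto(\int_{I_j}f)_{j=1}^n$ from $\E$ to $\R^n$ is injective by (Z), hence onto. The difference of two solutions is orthogonal to $\E$, so its $n$ values vanish.

Finally, $J(u_\alpha)\le J(u_\infty)$ and $\tv(u_\alpha)\ge V(u_0)$ give
\[
\|u_\alpha\|\le\|u_\infty\|,\qquad\tv(u_\alpha)\le V(u_0)+\|u_\infty\|^2/(2\alpha).
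\]
Every weak limit point of $u_\alpha$ therefore solves (P$\infty$) and equals $u_\infty$. The bound on the norms makes the convergence strong.
\end{proof}

The next result shows that $n-1$ switchings do occur.

\begin{theorem}[Rest-to-rest motion]\label{thm:rest}
Let $n\ge2$. Consider $y^{(n)}=u$ with $y(1)-y(0)=d\ne0$, and with $\dot y,\dots,y^{(n-1)}$ vanishing at both ends. Put $\gamma:=\cos(\pi/2n)$, $t_0:=0$, $t_n:=1$ and
\[
t_j:=\frac12\Big(1-\frac{\cos(j\pi/n)}{\gamma}\Big)\quad(0<j<n),\qquad\Omega(t):=\prod_{j=0}^n(t-t_j).
\]
Then, for $0\le t<1$,
\[
u_\infty(t)=(-1)^n\,n!\,d\sum_{t_j\le t}\frac1{\dot\Omega(t_j)},\qquad
\tv(u_\infty)=2^{2n-1}\,n!\,\gamma^n\,|d|.
\]
\end{theorem}
\begin{proof}
We may take $d>0$. Let $[f]$ denote the coefficient of $t^n$ in $f\in\PP_n$. Integration by parts shows that feasible controls satisfy
\begin{equation}\label{restfeas}
\langle u,\dot f\rangle=(-1)^{n-1}n!\,d\,[f]\qquad\mbox{for all }f\in\PP_n.
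\end{equation}
This condition determines $\Pi u$, so it is equivalent to feasibility. Let $u$ be the step function in the statement, and put $w_j:=(-1)^nn!\,d/\dot\Omega(t_j)$. Lagrange interpolation gives $\sum_{j=0}^nf(t_j)/\dot\Omega(t_j)=[f]$, and in particular $\sum w_j=0$. Hence $\langle u,\dot f\rangle=\sum w_j(f(1)-f(t_j))$ has the value required by~\eqref{restfeas}.

Let $T_n$ be the Chebyshev polynomial. Then $\eta(t):=T_n(\gamma(1-2t))$ is admissible in~\eqref{duality}. For $0<j<n$ we have $\eta(t_j)=(-1)^j$, which is the sign of $w_j$. So equality holds in~\eqref{weak}, and $u=u_\infty$. By~\eqref{restfeas}, $\tv(u)=(-1)^nn!\,d\,[\eta]=2^{2n-1}n!\,\gamma^nd$.
\end{proof}

\section{Comparison with the Minimum-Energy Control}
\label{sec:ratio}

From now on the system is the $n$th-order integrator, $n\ge2$. For nonconstant $u_0$ put
\[
\rho(u_0):=\frac{\tv(u_\infty)}{\tv(u_0)}=\frac{V(u_0)}{\tv(u_0)}.
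\]
This ratio is unchanged by an affine change of time. We therefore work on $\Delta:=[-1,1]$, call the time variable $x$, and denote derivatives by primes. With $q:=u_0'$, an arbitrary nonzero element of $\PP_{n-2}$, formula~\eqref{duality} becomes
\begin{equation}\label{rho}
\rho(u_0)=\max\Big\{\int_\Delta q\,\eta\,dx\Big/\int_\Delta|q|\,dx:\ \ \eta\in\PP_n,\ \ \eta(\pm1)=0,\ \ |\eta|\le1\mbox{ on }\Delta\Big\}.
\end{equation}
The letter $C$ denotes positive absolute constants that may change from line to line. The constants implied by $O(\cdot)$ are absolute as well. We recall that
\[
G=\int_0^1\frac{\arctan v}{v}\,dv=-\int_0^{\pi/4}\log\tan\theta\,d\theta .
\]

\subsection{Projection of a Single Step}

\begin{lemma}\label{lem:step}
One has
\[
\Lambda_n:=\sup_{|s|<1}\tv\big(\Pi\mathbf 1_{(s,1]}\big)=\frac4{\pi^2}\log n+O(1).
\]
\end{lemma}
\begin{proof}
Let $P_k$ be the Legendre polynomials. Since $\int_s^1P_k=(1-s^2)P_k'(s)/(k(k+1))$ for $k\ge1$, the derivative of $\Pi\mathbf 1_{(s,1]}$ is
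\begin{align}
K(x,s)&=\frac{1-s^2}2\sum_{k=1}^{n-1}\frac{2k+1}{k(k+1)}\,P_k'(x)P_k'(s)\label{Ksum}\\
&=\frac{1-s^2}2\left[\frac{P_n(x)P_n'(s)-P_n'(x)P_n(s)}{x-s}-\frac{P_n'(x)P_n'(s)}n\right].\label{KCD}
\end{align}
The second line follows by telescoping with $(2k+1)xP_k'=kP_{k+1}'+(k+1)P_{k-1}'$, and then substituting $P_{n-1}'=xP_n'-nP_n$.

Put $N:=n+\frac12$. By~\cite[Theorem~8.21.13]{Szego}, applied to the Jacobi parameters $(0,0)$ and $(1,1)$,
\begin{equation}\label{asym}
\begin{aligned}
X_n(\theta)&:=\sqrt{\pi n/2}\,(\sin\theta)^{1/2}P_n(\cos\theta)=\cos(N\theta-\tfrac\pi4)+O\big(1/(n\sin\theta)\big),\\
Y_n(\theta)&:=\sqrt{\pi/(2n)}\,(\sin\theta)^{3/2}P_n'(\cos\theta)=\sin(N\theta-\tfrac\pi4)+O\big(1/(n\sin\theta)\big)
\end{aligned}
\end{equation}
when $n\sin\theta\ge1$. Together with $|P_n|\le1$ and $|P_n'|\le n^2$, this shows that $X_n$ and $Y_n$ are bounded on $(0,\pi)$, uniformly in $n$.

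By symmetry we may take $s=\cos\phi$ with $0<\phi\le\pi/2$. We have to estimate $\int_0^\pi|L|\,d\theta$, where $L(\theta):=K(\cos\theta,s)\sin\theta$. By~\eqref{KCD},
\begin{equation}\label{L}
L(\theta)=\frac1\pi\sqrt{\frac{\sin\phi}{\sin\theta}}\left[\frac{\sin\theta\,X_n(\theta)Y_n(\phi)-\sin\phi\,Y_n(\theta)X_n(\phi)}{\cos\theta-\cos\phi}-Y_n(\theta)Y_n(\phi)\right].
\end{equation}
Put $\tau:=\theta-\phi$. As $(\sin\theta+\sin\phi)/|\cos\theta-\cos\phi|=|\cot(\tau/2)|$, formulas~\eqref{Ksum} and~\eqref{L} give
\[
|L(\theta)|\le C\sqrt{\sin\phi/\sin\theta}\;\min\{n,1/|\tau|\}.
\]
By this bound, the region $|\tau|>\phi/2$ contributes at most
\[
C\phi^{-1/2}\int_0^{\phi/2}\theta^{-1/2}\,d\theta+C\phi^{1/2}\int_{3\phi/2}^\pi\theta^{-1}(\sin\theta)^{-1/2}\,d\theta=O(1),
\]
and the region $|\tau|\le\min\{1/n,\phi/2\}$ also contributes $O(1)$.

In the remaining region $1/n<|\tau|\le\phi/2$ we have $\sin\phi/\sin\theta=1+O(|\tau|/\phi)$. There, the quotients of $\sin\theta$ and of $\sin\phi$ by $\cos\theta-\cos\phi$ both equal $-1/\tau+O(1/\phi)$. Inserting~\eqref{asym} in~\eqref{L} gives
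\[
L(\theta)=\frac{\sin N\tau}{\pi\tau}+O\Big(\frac1\phi+\frac1{n\phi|\tau|}\Big)=\frac{\sin N\tau}{\pi\tau}+O\Big(\frac1\phi\Big).
\]
Since $|\sin|$ has mean $2/\pi$, we obtain $\int_0^\pi|L|\,d\theta=(4/\pi^2)\log(1+n\phi)+O(1)$. It remains to take the supremum over $\phi$.
\end{proof}

\subsection{A Three-Point Inequality for Polynomials}

We use basic logarithmic potential theory, as in~\cite{Ransford}. Let $d\mu=dx/(\pi\sqrt{1-x^2})$ on $\Delta$. The Green function of the complement of $\Delta$ with pole at infinity is $g(w)=\int\log(2|w-x|)\,d\mu(x)$, and it vanishes on $\Delta$. For $-1\le a\le s\le b\le1$ and $\kappa\in[\frac14,\frac34]$ define
\begin{align*}
D&:=(1+a)+s^2+(1-b),\\
U(z)&:=\max\big\{\log|z-s|,\ \kappa\log|z-a|+(1-\kappa)\log|z-b|\big\},\\
I(a,s,b,\kappa)&:=\log2+\int U\,d\mu=\int\log^+\frac{|x-a|^\kappa|x-b|^{1-\kappa}}{|x-s|}\,d\mu(x).
\end{align*}
The last equality uses $g(s)=0$. The function $U$ is subharmonic on $\C$, and $U(z)-\log|z|\to0$ at infinity. Let $\sigma$ be its Riesz measure. At a point $z$ where $U$ is finite, Jensen's formula gives
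\[
U(z)+\int\log^+\frac R{|z-w|}\,d\sigma(w)=\log R+o(1)\qquad(R\to\infty).
\]
Hence $\sigma$ is a probability measure, and monotone convergence and Fubini's theorem yield
\begin{equation}\label{riesz}
U(z)=\int\log|z-w|\,d\sigma(w),\qquad I(a,s,b,\kappa)=\int g\,d\sigma.
\end{equation}

\begin{lemma}\label{lem:I}
There is an absolute constant $c_0>0$ such that, whenever $-1\le a\le s\le b\le1$, some $\kappa\in[\frac14,\frac34]$ satisfies $I(a,s,b,\kappa)\le2G/\pi-c_0D$.
\end{lemma}
\begin{proof}
(i) Let $a=-1$ and $b=1$. For $0<\beta<\pi/2$ put $\psi:=\arccos(s\cos\beta)\in[\beta,\pi-\beta]$. For $0<\theta<\pi$,
\[
\frac{\sin\theta}{|\cos\theta-s|}>\cot\beta
\iff\cos(\theta+\beta)<\cos\psi<\cos(\theta-\beta)
\iff|\theta-\psi|<\beta.
\]
So the set where $\sqrt{1-x^2}/|x-s|>y$ has $\mu$-measure $(2/\pi)\arctan(1/y)$, whatever $s$ is. Consequently
\begin{equation}\label{catalan}
I(-1,s,1,\tfrac12)=\frac2\pi\int_1^\infty\arctan(1/y)\,\frac{dy}y=\frac{2G}\pi\qquad(s\in\Delta).
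\end{equation}
Differentiating under the integral sign, and using the case $\beta=\pi/4$, we get
\[
M(s):=\frac{\partial I}{\partial\kappa}(-1,s,1,\tfrac12)=\frac2\pi\int_{\psi-\pi/4}^{\psi+\pi/4}\log\cot\frac\theta2\,d\theta,\qquad\psi=\arccos\frac s{\sqrt2}.
\]
The integrand is strictly decreasing and odd about $\pi/2$. Thus $M$ is strictly increasing, $M(0)=0$ and $M'(0)>0$. In particular, if $s\ne0$, then $I(-1,s,1,\kappa)<2G/\pi$ for some $\kappa$ near $\frac12$.

(ii) Let $(a,b)\ne(-1,1)$ and $\kappa=\frac12$. If $a=b$, then $I=0$. Otherwise let $g_{ab}$ be the Green function of the complement of $[a,b]$ with pole at infinity. After an affine change of variable, \eqref{riesz} and~\eqref{catalan} give $\int g_{ab}\,d\sigma=2G/\pi$. In particular $\sigma$ has positive mass off $[a,b]$. There $g<g_{ab}$, while both functions vanish on $[a,b]$. Hence $I<2G/\pi$.

(iii) Let $(a,s,b,\kappa)$ be near $(-1,0,1,\frac12)$. The integrand $\log^+(\cdots)$ is then positive exactly on an interval $(x_-,x_+)$ with ends near $\mp1/\sqrt2$. These ends are simple zeros of the logarithm, so they depend smoothly on the parameters. The only singular term on this interval is $\log|x-s|$, and the substitution $x=s+y$ fixes its singularity. Therefore $I$ is smooth near this point, with
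\[
\frac{\partial I}{\partial a}=-\kappa\int_{x_-}^{x_+}\frac{d\mu}{x-a}<0,\qquad
\frac{\partial I}{\partial b}=(1-\kappa)\int_{x_-}^{x_+}\frac{d\mu}{b-x}>0.
\]
By~\eqref{catalan} and Taylor's formula in $\kappa$, there is $c_1>0$ such that, for $0<\eps\le1$ and small $D$,
\[
I(a,s,b,\tfrac12-\eps s)\le\frac{2G}\pi-c_1\big[(1+a)+(1-b)\big]-\eps sM(s)+C\eps^2s^2.
\]
As $M(0)=0$ and $M'(0)>0$, a fixed small $\eps$ proves the assertion for $D<D_0$, with some $D_0>0$.

(iv) The set of triples with $D\ge D_0$ is compact. By (i) and (ii), at each of its points some $\kappa\in[\frac14,\frac34]$ gives $I<2G/\pi$. For fixed $\kappa$, the function $I$ is continuous in $(a,s,b)$, because $y\mapsto\log|\cdot-y|$ is continuous into $L^1(\mu)$. A finite covering gives a uniform positive gap on this set. Since $D\le3$, the proof is complete.
\end{proof}

Write $\|F\|_{1/3}:=\big(\int_\Delta|F|^{1/3}dx\big)^3$.

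\begin{lemma}[Three-point inequality]\label{lem:three}
For all $f,h\in\PP_n$ and $-1\le a\le s\le b\le1$,
\[
|f(s)|\,\min\{|h(a)|,|h(b)|\}\le C\,e^{4Gn/\pi-c_0nD}\,\|fh\|_{1/3}.
\]
\end{lemma}
\begin{proof}
Take $\kappa$ from Lemma~\ref{lem:I}. Let $\omega_w$ be the harmonic measure at $w$ of the complement of $\Delta$ in the Riemann sphere, with $\omega_w$ the unit mass at $w$ if $w\in\Delta$. For all $z,w\in\C$,
\[
\log|z-w|\le g(w)+\int\log|z-x|\,d\omega_w(x),
\]
with equality if $z\in\Delta$. Indeed, for $w\notin\Delta$ the difference of the two sides is the Green function with pole at $w$. Integrate against $\sigma$, and put $\nu:=\int\omega_w\,d\sigma(w)$, a probability measure on $\Delta$. By~\eqref{riesz},
\begin{equation}\label{sweep}
U(z)\le I+\int\log|z-x|\,d\nu(x)\quad(z\in\C),\qquad\mbox{with equality on }\Delta.
\end{equation}
We may assume $F:=fh\ne0$. Let $\ell$ be its leading coefficient and $z_j$ its zeros, of which there are at most $2n$. As $0\le I\le2G/\pi-c_0D$,
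\begin{equation}\label{product}
|f(s)|\,|h(a)|^\kappa|h(b)|^{1-\kappa}\le|\ell|\prod_je^{U(z_j)}\le e^{4Gn/\pi-2c_0nD}\exp\int\log|F|\,d\nu.
\end{equation}
It remains to bound the last factor by $Ce^{c_0nD}\|F\|_{1/3}$.

Suppose that $D\ge1/16$. By Markov's inequality, $|F|\ge\frac12\max_\Delta|F|$ on a subinterval of $\Delta$ of length $1/(8n^2)$. Hence $\max_\Delta|F|\le Cn^6\|F\|_{1/3}\le Ce^{c_0nD}\|F\|_{1/3}$, which suffices.

Suppose that $D<1/16$. Then $s$ is at distance more than $\frac12$ from $a$ and $b$. Since $\kappa\in[\frac14,\frac34]$, the maximum defining $U$ equals its first entry within a fixed distance of $a$ and $b$, and its second entry within a fixed distance of $s$. So $U$ is Lipschitz on $\Delta$, with an absolute constant. For $k\ge1$ and $x\in\Delta$ one has $\int T_k(z)\log|z-x|\,d\mu(z)=-T_k(x)/k$. The equality in~\eqref{sweep} therefore gives
\[
\int T_k\,d\nu=-k\int T_k\,U\,d\mu=\frac1\pi\int_0^\pi\sin k\theta\;\frac d{d\theta}U(\cos\theta)\,d\theta.
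\]
By Bessel's inequality, $\sum_k(\int T_k\,d\nu)^2\le C$. A measure on $\Delta$ is determined by its polynomial moments, so $\nu$ has a density with respect to $\mu$ whose norm in $L^2(\mu)$ is at most $C$. The inequalities of Jensen, Cauchy--Schwarz and H\"older now give, in turn,
\[
\exp\int\log|F|\,d\nu\le\Big(\int|F|^{1/18}d\nu\Big)^{18}\le C\Big(\int|F|^{1/9}d\mu\Big)^9\le C\|F\|_{1/3}.
\]
The last step uses $d\mu/dx\in L^{3/2}(\Delta)$.
\end{proof}

\subsection{The Range of the Ratio}

\begin{theorem}[Range of the total variation ratio]\label{thm:ratio}
For the $n$th-order integrator, $n\ge2$, the values of $\tv(u_\infty)/\tv(u_0)$, over all boundary states for which $u_0$ is nonconstant, form a compact interval $[\rho_n^-,\rho_n^+]$. There are absolute constants $c,C>0$ such that
\begin{equation}\label{lowend}
\Big|\frac1{\rho_n^-}-\frac4{\pi^2}\log n\Big|\le C
\end{equation}
and
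\begin{equation}\label{highend}
c\,\sqrt n\,e^{-4Gn/\pi}\le1-\rho_n^+\le C\sqrt n\,e^{-4Gn/\pi}.
\end{equation}
\end{theorem}
\begin{proof}
Both $V$ and $\tv$ are norms on $\PP_{n-1}$ modulo constants. So $\rho$ is a continuous function on a real projective space, and its range is a compact interval.

(i) \emph{Proof of~\eqref{lowend}.} Every $u\in BV$ is a constant plus $\int\mathbf 1_{(s,1]}\,du(s)$, whence $\tv(\Pi u)\le\Lambda_n\tv(u)$. Taking $u=u_\infty$ gives $\rho\ge1/\Lambda_n$. For $u_0=\Pi\mathbf 1_{(s,1]}$ we have $V(u_0)\le1$, so $\rho(u_0)\le1/\tv(u_0)$. Thus $\rho_n^-=1/\Lambda_n$, and Lemma~\ref{lem:step} applies.

(ii) \emph{The lower bound in~\eqref{highend}.} Normalize $q$ by $\int_\Delta|q|=1$, let $\eta$ attain the maximum in~\eqref{rho}, and put $\delta:=1-\rho(u_0)$. Then
\begin{equation}\label{deficit}
\int_\Delta|q|\,(1-|\eta|)\,dx\le\int_\Delta(|q|-q\eta)\,dx=\delta.
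\end{equation}
We first show that the polynomial $q\eta'$ is small. Kolmogorov's weak type inequality states that, for a finite measure $\tau$ on $\R$, the set where $|{\rm p.v.}\int d\tau(y)/(x-y)|>\lambda$ has length at most $C|\tau|(\R)/\lambda$; see~\cite{Loomis}. For a nonzero $P\in\PP_n$ with zeros $z_j$, the function $P'(x)/P(x)=\sum_j{\rm Re}\,(x-z_j)^{-1}$ is such a transform. Here $\tau$ consists of a unit point mass for each real zero and a Poisson kernel of mass one for each nonreal zero. Therefore
\[
\int_\Delta|P'/P|^{1/2}dx\le\int_0^\infty\tfrac12\lambda^{-1/2}\min\{2,Cn/\lambda\}\,d\lambda\le C\sqrt n.
\]
Apply this to $P=1-\eta$ and $P=1+\eta$. H\"older's inequality and~\eqref{deficit} give
\begin{equation}\label{small}
\|q\eta'\|_{1/3}\le\Big(\int_\Delta|q|\,(1-|\eta|)\,dx\Big)\Big(\int_\Delta\Big(\frac{|\eta'|}{1-|\eta|}\Big)^{1/2}dx\Big)^2\le Cn\delta.
\end{equation}

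Let $s\in\Delta$ satisfy $|\eta(s)|>\frac12$. There are $a\in[-1,s]$ and $b\in[s,1]$ with
\[
|\eta'(a)|\ge\tfrac12c_0n\,e^{-c_0n(1+a)},\qquad|\eta'(b)|\ge\tfrac12c_0n\,e^{-c_0n(1-b)}.
\]
Otherwise, integrating $\eta'$ from $-1$ or from $1$ would give $|\eta(s)|\le\frac12$. Both of these values are at least $\frac12c_0n\,e^{-c_0n(D-s^2)}$. Lemma~\ref{lem:three}, with $f=q$ and $h=\eta'$, and~\eqref{small} now yield
\[
|q(s)|\le C\delta\,e^{4Gn/\pi}\,e^{-c_0ns^2}.
\]
On the set where $|\eta|\le\frac12$, the integral of $|q|$ is at most $2\delta$, by~\eqref{deficit}. Adding the two parts, we get
\[
1=\int_\Delta|q|\,dx\le2\delta+C\delta\,n^{-1/2}e^{4Gn/\pi}\le C\delta\,n^{-1/2}e^{4Gn/\pi},
\]
as required.

(iii) \emph{The upper bound in~\eqref{highend}.} By enlarging $C$ we may assume $n\ge6$. Put $m:=\lfloor(n-2)/4\rfloor$ and $\theta_j:=(2j-1)\pi/(8m)\in(0,\pi/4)$ for $j=1,\dots,m$. Define
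\[
q(x):=\prod_{j=1}^m\Big(1-\frac{x^2}{\cos^2\theta_j}\Big)^2,\qquad
R(x):=\prod_{j=1}^m\Big(\frac{x^2-\sin^2\theta_j}{\cos^2\theta_j}\Big)^2.
\]
Both polynomials have degree $4m\le n-2$. Moreover $R(\pm1)=1$ and $0\le R\le1$ on $\Delta$, so $\eta:=1-R$ is admissible in~\eqref{rho}. The zeros of $T_{4m}$ are $\pm\cos\theta_j$ and $\pm\sin\theta_j$. Comparing values at $x=0$, we find $qR=T_{4m}^2\prod_j\tan^4\theta_j$. For $|x|\le1/(2\sqrt m)$ we have $q(x)\ge(1-2x^2)^{2m}\ge1-4mx^2$, so $\int_\Delta q\ge2/(3\sqrt m)$. Hence
\[
1-\rho_n^+\le\int_\Delta qR\,dx\Big/\int_\Delta q\,dx\le3\sqrt m\,\prod_{j=1}^m\tan^4\theta_j.
\]
Write $\log\tan\theta=\log\theta+\log(\tan\theta/\theta)$. Stirling's formula for the first term and the midpoint rule for the second, which is smooth on $[0,\pi/4]$, give
\[
\sum_{j=1}^m\log\tan\theta_j=\frac{4m}\pi\int_0^{\pi/4}\log\tan\theta\,d\theta+O(1)=-\frac{4mG}\pi+O(1).
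\]
Since $4m\ge n-5$, the upper bound follows.
\end{proof}

\begin{remark}
Rest-to-rest motions stay away from both ends of the interval as $n$ grows. For them, \eqref{restfeas} gives $u_0(t)=\frac{(2n-1)!}{(n-1)!}\,d\,P_{n-1}(1-2t)$. By Theorem~\ref{thm:rest}, Stirling's formula and~\eqref{asym},
\[
\rho=\frac{\big(4\cos(\pi/2n)\big)^n}{\binom{2n}n\int_\Delta|P_{n-1}'|\,dx}\ \longrightarrow\ \frac{\pi^2}{2\sqrt2\int_0^\pi(\sin\theta)^{-1/2}d\theta}\approx0.665\qquad(n\to\infty).
\]
For $n=2$ the formula gives $2/3$. In that case every $u_0$ is a rest-to-rest control plus a constant, which is why the ratio in~\cite{Kaya} does not depend on the boundary states.
\end{remark}

\section{An Example}
\label{sec:example}

We solve (P$\infty$) for the triple integrator with arbitrary boundary states. On $\Delta$ write $u_0'(x)=\beta_0+\beta_1x\not\equiv0$, and put $\xi:=|\beta_1/\beta_0|\in[0,\infty]$. A control $u\in BV$ is feasible if and only if it has the same mean as $u_0$ and
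\[
\int(1-x^2)\,du=\tfrac43\beta_0,\qquad\int x(1-x^2)\,du=\tfrac4{15}\beta_1.
\]
For $|s|\le1/\sqrt3$ consider the cubic
\[
\eta_s(x):=\frac{(1-x^2)(1-3s^2+2sx)}{(1-s^2)^2}=1-\frac{(x-s)^2(1+s^2+2sx)}{(1-s^2)^2}.
\]
The second expression shows that $\eta_s\le1=\eta_s(s)$ on $\Delta$. The first shows that $\eta_s\ge-1$, because $|x|(1-x^2)\le2/(3\sqrt3)$ and $2|s|/(1-s^2)^2\le3\sqrt3/2$. So $\pm\eta_s$ are admissible in~\eqref{rho}.

If $\xi\le5/\sqrt3$, a single jump of height $4\beta_0/(3(1-s^2))$ at $s=\beta_1/(5\beta_0)$ satisfies the two constraints. It gives equality in~\eqref{weak} for one of $\pm\eta_s$, so it is optimal. If $\xi>5/\sqrt3$, two jumps of heights $\beta_0\pm\sqrt3\,\beta_1/5$ at $\pm1/\sqrt3$ satisfy the constraints. They have opposite signs, and they give equality in~\eqref{weak} for one of the odd cubics $\pm\eta_{1/\sqrt3}$.

Now $\tv(u_0)$ equals $2|\beta_0|$ if $\xi\le1$, and $(\beta_0^2+\beta_1^2)/|\beta_1|$ otherwise. Hence
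\[
\rho=\begin{cases}
\dfrac{50}{3(25-\xi^2)},&0\le\xi\le1,\\[3mm]
\dfrac{100\,\xi}{3(1+\xi^2)(25-\xi^2)},&1\le\xi\le5/\sqrt3,\\[3mm]
\dfrac{2\sqrt3}{5(1+\xi^{-2})},&5/\sqrt3\le\xi\le\infty.
\end{cases}
\]
The first and third branches are increasing, and the critical points of the second satisfy $3\xi^4-24\xi^2+25=0$. Comparing values, we find that the maximum is attained at $\xi^2=4-\sqrt{69}/3$ and the minimum at $\xi^2=4+\sqrt{69}/3$. Numerically,
\[
[\rho_3^-,\rho_3^+]\approx[0.6123,\ 0.6974].
\]
The rest-to-rest motion corresponds to $\xi=\infty$ and has $\rho=2\sqrt3/5\approx0.6928$.

\section{Conclusion and Future Work}
\label{sec:conclusion}

For controllable single-input time-invariant systems with real eigenvalues, we have characterized the optimal controls for all weights on the total variation, with sharp bounds on the numbers of singular arcs and switchings. For the $n$th-order integrator, the number $2/3$ is replaced by an interval. Its lower end is asymptotic to $\pi^2/(4\log n)$, and its upper end differs from one by a quantity of exact order $\sqrt n\,e^{-4Gn/\pi}$.

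We have not determined the limiting behaviour of the bounded sequence $(1-\rho_n^+)\,e^{4Gn/\pi}/\sqrt n$. The construction in the proof of Theorem~\ref{thm:ratio} suggests that it may depend on $n$ modulo $4$. Our counts of arcs, and the uniqueness in Theorem~\ref{thm:limit}, rest on property~(Z), which can fail for complex eigenvalues. Such systems, as well as the multi-input problem with a state cost posed in~\cite{Kaya}, need further arguments.

\end{document}
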